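# A Dimension for Robust Distribution Learning with Oblivious and Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

How many samples are needed to learn an arbitrary class of distributions in total variation when an $\eta$ fraction of the data is corrupted? We show that the answer is governed by one scale-sensitive parameter, which we call the Fano dimension. It is the largest ratio between the packing entropy of the class inside a corrupted Kullback–Leibler ball and the radius of that ball.

The dimension lower bounds the robust sample complexity, and we prove a converse. Suppose the dimension is at most $D$, where $D\ge 1/\eta$, and either the metric entropy or the logarithm of the domain size is at most $L$. For every fixed $\gamma>0$, error $O(\eta)$ is achievable from $O(D(L/\eta)^\gamma)$ samples against oblivious adversaries, and from $1/\eta$ times as many against adaptive adversaries. No convexity, smoothness or likelihood-ratio bound is assumed. This determines the exponent of agnostic learning for every class of polynomial metric entropy whose exponent is at least one. We also show that both overheads are necessary.

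## 1 Introduction

A distribution learner is given a class $\mathcal C$ and samples from an unknown $p\in\mathcal C$. It must return an estimate close to $p$ in total variation (Kearns et al., 1994; Devroye & Lugosi, 2001). A *robust* learner must achieve error $O(\eta)$ after an $\eta$ fraction of the data has been corrupted. Two kinds of corruption are standard.

> An *oblivious adversary* replaces $p$ by a distribution within distance $\eta$ before any sample is drawn. Learning against it is agnostic learning.

> An *adaptive adversary* inspects the sample, and then deletes and inserts up to an $\eta$ fraction of the points.

Ben-David et al. (2023) showed that a learnable class need not be learnable under oblivious deletions. Lechner, Bie & Kamath (2025) showed the same for adaptive insertions. So learnability alone does not explain robustness, and one would like to know what does.

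> *Is there a parameter of a class that determines how many samples are needed to learn it robustly?*

This is the robust form of a question of Diakonikolas (2016), who asked for a complexity measure that plays the role of the VC dimension for distributions. The classical candidate is the metric entropy $H$ at scale $\Theta(\eta)$. On a domain of size $e^L$, it places the sample complexity between $H/L$ and $H/\eta^2$. The gap is polynomial both in the accuracy and in the number of bits in a data point.

We answer the question positively, up to an arbitrarily small power of $L/\eta$ for oblivious adversaries and one further factor of $1/\eta$ for adaptive ones.

| | Oblivious | Adaptive |
|---|---|---|
| Metric entropy | $L/\eta^2$ | $L/\eta^2$ |
| Fano dimension (Theorem 4.2) | $(L/\eta^2)^{1/k}$ | $(L/\eta^2)^{1/k}/\eta$ |

*Table 1: Ratio of upper to lower bounds on the sample complexity, up to constant factors in the error. Here $k$ is any constant, and the Fano dimension is taken to be $\Omega(1/\eta)$.*

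### 1.1 Results and techniques

Consider the members of $\mathcal C$ that a small corruption can bring within KL divergence $r$ of a common center. The class has *Fano dimension* at most $D$ if at most $e^{Dr}$ of these members can be pairwise well separated, for every center and every $r$. The definition involves no learners, priors or product distributions.

**Theorem 1.1** (Informal version of Theorem 4.2). *Robustly learning a class of Fano dimension $D\ge1/\eta$ requires $\Omega(D)$ samples. For every $k$, error $2^{O(k)}\eta$ is achievable from about $kD(L/\eta^2)^{1/k}$ samples against oblivious adversaries, and from $1/\eta$ times as many against adaptive adversaries.*

Thus one lower bound technique, Fano's inequality for a corrupted packing, always finds the exponent of agnostic learning, provided that exponent is at least one and the entropy is polynomial. On domains with $\mathrm{poly}(d)$ bits, adaptivity never changes the exponent of $d$ in the sample complexity (Corollary 4.3).

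**Theorem 1.2** (Informal version of Theorem 4.4). *The tradeoff between error $2^{\Theta(k)}\eta$ and overhead $L^{1/k}$ is necessary. So is the factor $1/\eta$ between the two adversaries.*

The upper bound alternates between two descriptions of what the learner knows.

- A ball of radius $r$ containing $p$ yields a list of $e^{Dr}$ candidates, by the definition of the dimension.
- A list of $e^H$ candidates and $t$ new samples yield a ball of radius about $H/t$ (Section 5).

Each alternation divides the radius by about $t/D$ and multiplies the total variation slack by a constant (Section 6). The resulting procedure fails with exponentially small probability. This lets us identify a correct answer even when an adaptive adversary has planted misleading points (Section 7).

Our learners are not computationally efficient, and we do not characterize realizable learning. Some dependence on $L$ is unavoidable for this dimension, by Theorem 1.2.

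## 2 Related work

Our starting point is the work of Ben-David et al. (2023) and Lechner, Bie & Kamath (2025). Their separating class has infinite Fano dimension, as explained in Section 4. Lechner & Ben-David (2024) proved that no dimension satisfying certain natural requirements exactly characterizes distribution learnability. Our result is consistent with such impossibility theorems, because it is approximate and depends on $L$.

Entropy bounds for density estimation go back to Le Cam (1973), Birgé (1983) and Yatracos (1985). Yang & Barron (1999) matched them using Fano's inequality, under conditions that relate KL divergence to the loss. This is the closest precedent for our theorem. They pass once from a cover to a KL guarantee, by averaging Bayesian predictions. We use a clipped version of that step and iterate it, which removes the need to compare KL divergence with total variation.

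Blanc et al. (2022) and Blanc & Valiant (2024) compare the two adversaries for general statistical tasks. The latter convert an oblivious-robust algorithm with $n$ samples into an adaptive-robust one with $O(n^4\log^2|\mathcal X|)$ samples, preserving its error and efficiency. For distribution learning, the entropy bounds above give $O(n\log|\mathcal X|/\eta^2)$ with a constant-factor loss in error. We keep the linear dependence on $n$ and reduce $\log|\mathcal X|$ to an arbitrarily small power of it. Canonne et al. (2023) proved a polynomial gap between the adversaries for Gaussian mean testing. Vallinayagam, Pensia & Jog (2026) showed that they are comparable for two simple hypotheses.

Several ingredients have known origins. Clipped likelihood ratios are due to Huber (1965). The divergence in Section 5 is an $(f,\Gamma)$-divergence in the sense of Birrell et al. (2022). The intersection argument in Section 7 follows the idea of resilience (Steinhardt, Charikar & Valiant, 2018), combined with subsampling as in Blanc & Valiant (2024).

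## 3 Setup

### 3.1 Preliminaries

The domain $\mathcal X$ is any measurable space, and logarithms are natural. We write $p(f)$ for the expectation of $f$ under $p$. The *oscillation* of $f$ is $\sup f-\inf f$. If it is at most $\tau$, then $|p(f)-q(f)|\le\tau\, d_{\rm TV}(p,q)$.

A family is *$\varepsilon$-separated* if its distinct members are at total variation distance greater than $\varepsilon$. A maximal $\varepsilon$-separated subset of a family is an $\varepsilon$-cover of it. The *Scheffé set* of $h,h'$ on a finite domain is $A=\{x:h(x)>h'(x)\}$. It satisfies $h(A)-h'(A)=d_{\rm TV}(h,h')$.

We use the inequalities of Fano, Pinsker and Hoeffding. We also use the minimax theorem: a continuous convex–concave function on a product of compact convex subsets of Euclidean spaces has a saddle point.

### 3.2 Adversaries

Let $p\in\mathcal C$ be the target.

- An **oblivious adversary with budget $s$** chooses $q$ with $d_{\rm TV}(p,q)\le s$. The learner receives $n$ independent samples from $q$.
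- An **adaptive adversary with budget $s$** sees $p$ and $S\sim p^n$. It deletes at most $sn$ points and inserts at most $sn$ points. The learner receives the resulting multiset.

The second model includes both the additive and the subtractive adaptive adversaries of Lechner, Bie & Kamath (2025). The learner knows $n$ and $s$. Remark 7.2 removes the need to know $s$.

**Definition 3.1.** Let $\alpha\ge1$. We write $n^{\rm obl}_\alpha(\mathcal C,\eta)$ for the least $n$ with the following property. For every $s\ge\eta$, some learner with sample size $n$ outputs $\hat p$ with $d_{\rm TV}(\hat p,p)\le\alpha s$ with probability at least $0.9$, for every $p\in\mathcal C$ and every oblivious adversary with budget $s$. We define $n^{\rm ad}_\alpha(\mathcal C,\eta)$ in the same way for adaptive adversaries.

A learner with the usual guarantee $\alpha s+\eta$ at every budget $s$ meets this definition with factor $\alpha+1$.

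## 4 The Fano dimension

For a distribution $\mu$ and $r,s\ge0$, define the *corrupted KL ball*
$$B(\mu;r,s)=\{p:\text{ some } q \text{ has } d_{\rm TV}(p,q)\le s\text{ and }\mathrm{KL}(q\|\mu)\le r\}.$$

**Definition 4.1.** The *Fano dimension* $\mathrm{Fdim}_\alpha(\mathcal C,\eta)$ is the least $D\ge 0$ such that, for all $\mu$, all $r\ge0$ and all $s\ge\eta$, every $\alpha s$-separated subset of $\mathcal C\cap B(\mu;r,s)$ has at most $e^{Dr}$ elements. It is infinite if no such $D$ exists.

For example, in the class $\mathcal C_g$ of Ben-David et al. (2023), each distribution has a light atom that identifies it. Removing these atoms leaves arbitrarily large separated families within KL divergence $\log2$ of a common center. Hence, for every $\alpha$, the dimension is infinite once $\eta$ is small enough.

We say that $\mathcal C$ has *radius at most $L$ at scale $\eta$* if $\mathcal C\subseteq B(\mu_0;L,\eta)$ for some $\mu_0$. Each of the following conditions suffices.

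- The domain has at most $e^L$ points. Take $\mu_0$ uniform.
- The class has an $\eta$-cover of size at most $e^L$. Take $\mu_0$ to be the average of the cover.
- All densities with respect to some distribution $\mu_0$ are at most $e^L$.

**Theorem 4.2.** *Let $\mathcal C$ be a class of distributions, $\alpha\ge1$ and $0<\eta\le1/8$.*

1. *We have $\mathrm{Fdim}_{40\alpha}(\mathcal C,\eta)\le5\min\{n^{\rm obl}_\alpha(\mathcal C,\eta),\,n^{\rm ad}_\alpha(\mathcal C,\eta)\}$.*

*Suppose that $\mathcal C$ has radius at most $L\ge1$ at scale $\eta$, and that $D=\max\{\mathrm{Fdim}_\alpha(\mathcal C,\eta),1/\eta\}$ is finite. For an integer $k\ge1$ and $\delta\in(0,1)$, put*
$$\Lambda=(L/\eta^2)^{1/k},\qquad t=\big\lceil9D\Lambda+36D\log(8k/\delta)\big\rceil,\qquad\alpha'=(126\alpha)^{k+2}.$$
*Then error at most $\alpha'\eta$ is achievable with probability at least $1-\delta$:*

2. *from $kt$ samples, against oblivious adversaries with budget $\eta$;*
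3. *from any $n\ge23kt/\eta$ samples, against adaptive adversaries with budget $\eta$.*

*In particular, with $\delta=0.1$, we have $n^{\rm obl}_{\alpha'}(\mathcal C,\eta)\le kt$ and $n^{\rm ad}_{\alpha'}(\mathcal C,\eta)\le\lceil23kt/\eta\rceil$.*

For constant $\alpha$, the choice $k=\lceil\sqrt{\log(L/\eta)}\rceil$ makes both $\alpha'$ and $k\Lambda$ at most $\exp(O(\sqrt{\log(L/\eta)}))$. Constant $k$ keeps the approximation factor constant and gives a characterization of exponents.

Consider a sequence of classes $(\mathcal C_d)_{d\ge1}$. Say that a quantity $Q_\alpha(\mathcal C_d,\eta)$ *admits exponents $(a,b)$* if, for every $\gamma>0$, there are constants $\alpha,K$ such that
$$Q_\alpha(\mathcal C_d,\eta)\le Kd^{a+\gamma}\eta^{-b-\gamma}\qquad\text{for all }d\text{ and all }\eta\le1/8.$$

**Corollary 4.3.** *Suppose $\mathcal C_d$ has radius $(d/\eta)^{O(1)}$ at every scale $\eta\le 1/8$. Let $a\ge0$ and $b\ge1$.*

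- *$n^{\rm obl}$ admits exponents $(a,b)$ if and only if $\mathrm{Fdim}$ does.*
- *If $n^{\rm ad}$ admits $(a,b)$, then so does $\mathrm{Fdim}$. If $\mathrm{Fdim}$ admits $(a,b)$, then $n^{\rm ad}$ admits $(a,b+1)$.*

*Proof.* Apply Theorem 4.2 with a constant $k$ large enough that $\Lambda=O((d/\eta)^{\gamma/2})$. The term $1/\eta$ in $D$ is absorbed because $b\ge1$. ∎

A constant sequence covers any single class of polynomial metric entropy. The restriction $b\ge1$ only excludes rates faster than $1/n$.

The next theorem, proved in Appendices A and B, shows that the losses in Theorem 4.2 are real.

**Theorem 4.4.**

1. *For all integers $k\ge3$ and $N\ge2$, there is a class on a domain with $\log|\mathcal X|\le(N+2)^k\log(8N)$ such that, for $\eta=2^{-k}$,*
$$\mathrm{Fdim}_{32}(\mathcal C,\eta)\le27/\eta\qquad\text{and}\qquad n^{\rm obl}_{2^{k-3}}(\mathcal C,\eta)>N.$$
2. *For all $\alpha\ge1$, $\eta\le1/(10\alpha)$ and integers $d\ge1/\eta$, there is a class on $4d$ points such that*
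$$n^{\rm obl}_{960}(\mathcal C,\eta)=O(d/\eta)\qquad\text{and}\qquad n^{\rm ad}_\alpha(\mathcal C,\eta)=\Omega\big(d/(\alpha^4\eta^2)\big).$$

In part 1, fixing $k$ and letting $N$ grow forces an overhead of $L^{1/k-o(1)}$. Taking $N=4^k$ shows that either the approximation factor or the overhead must be $\exp(\Omega(\sqrt{\log L}))$.

### 4.1 The dimension is a lower bound

*Proof of Theorem 4.2(1).* Let $n$ be either sample complexity, and let $s\ge\eta$. Let $P\subseteq\mathcal C\cap B(\mu;r,s)$ be a finite $40\alpha s$-separated set with $M=|P|\ge2$. For each $p\in P$, choose $q_p$ witnessing its membership in the ball.

There is an estimator that, given $n$ samples from $q_p$, is within $20\alpha s$ of $p$ with probability at least $0.85$. For oblivious adversaries this is immediate. For adaptive adversaries, couple $p^n$ and $q_p^n$ coordinatewise. The expected number of changed points is at most $sn$. By Markov's inequality, an adversary with budget $20s$ can carry out the coupling except with probability $0.05$.

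By separation, the estimator identifies a uniformly random $p\in P$ with error probability at most $0.15$. The mutual information between $p$ and the sample is at most $\max_p\mathrm{KL}(q_p^n\|\mu^n)\le nr$. The binary entropy of $0.15$ is less than $0.43$, so Fano's inequality gives
$$nr\ge0.85\log M-0.43\ge\tfrac15\log M.\qquad∎$$

## 5 A general technique for turning lists into balls

In this section $\mathcal X$ is finite. For $\tau>0$, define the clipped divergence
$$\Phi_\tau(h,\mu)=\max_{f:\mathcal X\to[0,\tau]}\big\{h(f)-\log\mu(e^f)\big\}.$$
The objective is unchanged by adding a constant to $f$. We may therefore maximize over all functions of oscillation at most $\tau$.

**Lemma 5.1.** *The function $\Phi_\tau(h,\mu)$ is convex in $\mu$, and it is $\tau$-Lipschitz in $h$ with respect to $d_{\rm TV}$. If $\Phi_\tau(h,\mu)\le r$, then $h\in B(\mu;r,r/\tau)$.*

*Proof.* The first two properties hold for each fixed $f$, and hence for the maximum. For the third, use the Gibbs variational formula
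$$-\log\mu(e^f)=\min_{q\ll\mu}\{\mathrm{KL}(q\|\mu)-q(f)\}.$$
Exchanging the maximum and the minimum gives
$$\Phi_\tau(h,\mu)=\min_{q\ll\mu}\big\{\mathrm{KL}(q\|\mu)+\tau\,d_{\rm TV}(h,q)\big\}.$$
Both terms are nonnegative, so each is at most $r$ at the minimizer. ∎

The maximizing function satisfies an exponential moment bound.

**Lemma 5.2.** *Let $f$ attain $\Phi_\tau(h,\mu)$. Put $Y=f-\log\mu(e^f)$, $T=\max\{1,\tau\}$ and $\lambda=1/(2T)$. For every distribution $q$,*
$$q(e^{-\lambda Y})\le\exp\Big(-\frac\lambda3\Phi_\tau(h,\mu)+2\lambda\tau\,d_{\rm TV}(q,h)\Big).$$

*Proof.* We have $|Y|\le\tau$, $\mu(e^Y)=1$ and $h(Y)=\Phi_\tau(h,\mu)$. Let
$$\chi(y)=e^{-\lambda y}-1+\lambda y/3.$$
On $[-T,T]$ we have $-1\le\chi'\le0$. So for $\theta\in[0,1]$ the map $y\mapsto y+\theta\chi(y)$ is 1-Lipschitz there, and $Y+\theta\chi(Y)$ has oscillation at most $\tau$. Since $Y$ is a maximizer, differentiating the objective at $\theta=0$ gives
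$$h(\chi(Y))\le\mu\big(e^Y\chi(Y)\big).\tag{1}$$

We next claim that
$$\chi(y)\le\tfrac{2\lambda}3(e^{-y}-1)\qquad\text{for }y\le T.\tag{2}$$
The right side minus the left side vanishes at $0$. Its derivative is $\lambda\psi(e^{-y})$, where $\psi(z)=z^\lambda-\frac13-\frac23z$. The function $\psi$ is concave, $\psi(1)=0$, and
$$\psi(e^{-T})\ge e^{-1/2}-\tfrac13-\tfrac2{3e}>0.$$
Hence $\psi\ge0$ on $[e^{-T},1]$ and $\psi\le0$ on $[1,\infty)$. The difference is therefore minimized at $y=0$, which proves (2).

By (1) and (2), $h(\chi(Y))\le\frac{2\lambda}3\mu(1-e^Y)=0$. Equivalently,
$$h(e^{-\lambda Y})\le1-\tfrac\lambda3\Phi_\tau(h,\mu).$$
The oscillation of $e^{-\lambda Y}$ is at most $e^{1/2}\lambda\tau\le2\lambda\tau$. Replace $h$ by $q$ and use $1+x\le e^x$. ∎

**Lemma 5.3.** *Let $\mathcal L$ be a nonempty finite list of distributions, $\tau>0$ and $t\ge1$. There is an estimator $\bar\mu$ with the following property. For every distribution $q$, every $h\in\mathcal L$ and every $u>0$, given $t$ samples from $q$, with probability at least $1-e^{-u}$,*
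$$\Phi_\tau(h,\bar\mu)\le\frac{3\log|\mathcal L|}t+6\tau\,d_{\rm TV}(q,h)+\frac{6\max\{1,\tau\}\,u}t.$$

*Proof.* Start with weights $w_1(h)=1/|\mathcal L|$. Before reading the sample $X_i$, consider the function
$$\sum_{h\in\mathcal L}w_i(h)\big[h(f_h)-\log\mu(e^{f_h})\big].$$
It is continuous, convex in the distribution $\mu$, and concave in the functions $f_h:\mathcal X\to[0,\tau]$. Choose a saddle point $(\mu_i,(f_{i,h})_h)$. Put
$$Y_{i,h}=f_{i,h}-\log\mu_i(e^{f_{i,h}}),\qquad w_{i+1}(h)=w_i(h)\,e^{Y_{i,h}(X_i)}.$$
The output is $\bar\mu=\frac1t\sum_{i=1}^t\mu_i$.

All weights are positive, so $f_{i,h}$ attains $\Phi_\tau(h,\mu_i)$. Since $\mu_i$ is a minimizer, the derivative at $\mu_i$ towards any point mass $\delta_x$ is nonnegative. This says that
$$\sum_hw_i(h)e^{Y_{i,h}(x)}\le\sum_hw_i(h)\qquad\text{for every }x.$$
So the total weight never exceeds $1$. In particular, for each $h$,
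$$\sum_{i=1}^tY_{i,h}(X_i)\le\log|\mathcal L|.\tag{3}$$

Both $\mu_i$ and $Y_{i,h}$ depend only on $X_1,\dots,X_{i-1}$. Applying Lemma 5.2 conditionally at each step gives
$$\mathbb E\exp\Big(\lambda\sum_{i=1}^t\Big[\tfrac13\Phi_\tau(h,\mu_i)-2\tau\,d_{\rm TV}(q,h)-Y_{i,h}(X_i)\Big]\Big)\le1.$$
By Markov's inequality, the exponent is at most $u$ with probability at least $1-e^{-u}$. Substitute (3), divide by $\lambda t/3$, and use convexity in $\mu$. ∎

## 6 Learning against oblivious adversaries

We keep the parameters of Theorem 4.2. Until Section 7.1, we work with a finite domain and a finite class $\mathcal G$ that satisfy two conditions.

- **(F1)** For all $\mu$, $r\ge0$ and $s\ge\eta$, every $2\alpha s$-separated subset of $\mathcal G\cap B(\mu;r,s)$ has at most $e^{Dr}$ elements.
- **(F2)** $\mathcal G\subseteq B(\mu_0;L,\eta)$ for some $\mu_0$.

The samples come from a distribution $q$ with $d_{\rm TV}(q,g)\le2\alpha\eta$ for an unknown $g\in\mathcal G$. Define
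$$s_j=(63\alpha)^j\cdot162k\alpha\eta,\qquad j=0,\dots,k.$$

**Lemma 6.1.** *Let $\eta^2\le\xi\le s_0$. There is a deterministic procedure that maps $kt$ samples to a distribution $\mu_k$ and a nonempty list $\mathcal L_k\subseteq\mathcal G$ of size at most $e^{D\xi}$. With probability at least $1-ke^{-t\xi/18}$, the list contains an element within $2\alpha s_k$ of $g$, and both $g$ and the list lie in $B(\mu_k;\xi,s_k)$.*

*Proof.* Put $r_j=\xi\Lambda^{k-j}$. Given $\mu_j$, let $\mathcal L_j$ be a maximal $2\alpha s_j$-separated subset of $\mathcal G\cap B(\mu_j;r_j,s_j)$. If this intersection is empty, take any singleton from $\mathcal G$. By (F1), $\log|\mathcal L_j|\le Dr_j$. For $j<k$, obtain $\mu_{j+1}$ by applying Lemma 5.3 to $\mathcal L_j$, with $t$ fresh samples and $\tau=r_{j+1}/s_{j+1}$.

We track the invariant $g\in B(\mu_j;r_j,s_j)$. It holds for $j=0$ by (F2), because $r_0=\xi L/\eta^2\ge L$.

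Condition on a history in which the invariant holds at step $j$. Some $h\in\mathcal L_j$ is within $2\alpha s_j$ of $g$, and hence within $3\alpha s_j$ of $q$. Apply Lemma 5.3 with $u=t\xi/18$, and then the Lipschitz property from Lemma 5.1. Except with probability $e^{-t\xi/18}$,
$$\Phi_\tau(g,\mu_{j+1})\le\frac{3Dr_j}t+20\alpha\tau s_j+\frac{\max\{1,\tau\}\,\xi}3.$$
Each term is at most $r_{j+1}/3$:

- the first because $t\ge9D\Lambda$;
- the second because $s_{j+1}=63\alpha s_j$;
- the third because $\xi\le r_{j+1}$ and $\xi\le s_{j+1}$.

Lemma 5.1 now gives $g\in B(\mu_{j+1};r_{j+1},s_{j+1})$. By a union bound, the invariant holds at $j=k$ with the stated probability. It implies all the conclusions. ∎

**Lemma 6.2.** *From $kt$ samples from $q$, one can find $c\in\mathcal G$ with $d_{\rm TV}(c,g)\le4\alpha s_k$ with probability at least $1-\delta$.*

*Proof.* Take $\xi=\max\{\eta^2,1/(2D)\}$, which is at most $\eta$. Output any $c\in\mathcal L_k$. Lemma 6.1 fails with probability at most $ke^{-t/(36D)}\le\delta$. Suppose it succeeds.

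If $\xi=1/(2D)$, then $|\mathcal L_k|\le e^{1/2}<2$. So $c$ is the element within $2\alpha s_k$ of $g$.

If $\xi=\eta^2$, Pinsker's inequality places both $c$ and $g$ within $s_k+\eta$ of $\mu_k$. Their distance is then at most $4s_k$. ∎

## 7 Learning against adaptive adversaries

Under adaptive corruption, later rounds no longer have fresh samples, since an inserted point may encode information about the rest of the data. We instead run Lemma 6.1 on all subsamples of length $kt$. We then look for an answer that keeps its support when any small set of points is removed.

**Lemma 7.1.** *Let $n\ge23kt/\eta$ and $S\sim q^n$. Let $S'$ be obtained from $S$ by at most $\eta n$ deletions and at most $\eta n$ insertions. From $S'$, one can find $c\in\mathcal G$ with $d_{\rm TV}(c,g)\le8\alpha s_k+10\alpha\eta$ with probability at least $1-\delta$.*

*Proof.* Put $\ell=kt$ and $\xi=162k\eta$. We treat samples as indexed families. A *tuple* is a sequence of $\ell$ points with distinct indices. Let $\mathcal L(z)$ be the list that Lemma 6.1 produces from the tuple $z$. Write $S'(A)$ for the number of points of $S'$ in $A$.

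**The learner.** A tuple $z$ *supports* $c\in\mathcal G$ if both of the following hold:

- some member of $\mathcal L(z)$ is within $2\alpha s_k$ of $c$;
- $|S'(A)/n-c(A)|\le5\alpha\eta$ for every Scheffé set $A$ of two members of $\mathcal L(z)$.

Call $c$ *plausible* if there is $E\subseteq S'$ with $|E|\le\eta n$ that has the following property. For every $E'\subseteq S'$ with $|E'|\le\eta n$, more than half of the tuples from $S'\setminus(E\cup E')$ support $c$. The learner outputs any plausible $c$, or an arbitrary member of $\mathcal G$ if there is none.

**Plausible distributions are close.** Let $c,c'$ be plausible, with witnesses $E,E'$. Each is supported by more than half of the tuples from $S'\setminus(E\cup E')$, so some tuple $z$ supports both. Choose $h,h'\in\mathcal L(z)$ within $2\alpha s_k$ of $c,c'$ respectively, and let $A$ be their Scheffé set. Then
$$d_{\rm TV}(h,h')=h(A)-h'(A)\le4\alpha s_k+|c(A)-c'(A)|\le4\alpha s_k+10\alpha\eta.$$
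Hence $d_{\rm TV}(c,c')\le8\alpha s_k+10\alpha\eta$. It remains to show that $g$ is plausible with probability at least $1-\delta$.

**Few clean tuples are bad.** Call a tuple $z$ from the clean sample $S$ *bad* if either of the following holds:

- no member of $\mathcal L(z)$ is within $2\alpha s_k$ of $g$;
- some Scheffé set $A$ of $\mathcal L(z)$ has $|S(A)/n-q(A)|>2\eta$.

Fix the indices of $z$. By Lemma 6.1, the first event has probability at most $ke^{-9\eta\ell}$.

For the second event, condition on $z$. There are at most $e^{2D\xi}\le e^{36\eta\ell}$ Scheffé sets, since $t\ge9D$. The points of $z$ contribute at most $\ell\le\eta n$ to $|S(A)-nq(A)|$. By Hoeffding's inequality, the other points contribute more than $\eta n$ with probability at most $2e^{-2\eta^2n}\le2e^{-46\eta\ell}$.

So $z$ is bad with probability at most $(k+2)e^{-9\eta\ell}$. Since $D\ge1/\eta$, we have $\eta\ell\ge\log(8k/\delta)$. By Markov's inequality, with probability at least $1-\delta$ the fraction of bad tuples in $S$ is at most
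$$\frac{k+2}\delta e^{-9\eta\ell}<\frac12e^{-8\eta\ell}.\tag{4}$$

**The target is plausible.** Assume (4), and let $E$ be the set of inserted points. For any admissible $E'$, the set $U=S'\setminus(E\cup E')$ consists of at least $(1-2\eta)n$ points of $S$. The fraction of the tuples of $S$ that lie in $U$ is
$$\prod_{i=0}^{\ell-1}\frac{|U|-i}{n-i}\ge(1-4\eta)^\ell\ge e^{-8\eta\ell},$$
because $\ell\le n/2$ and $\eta\le1/8$. By (4), fewer than half of the tuples from $U$ are bad.

Every tuple from $U$ that is not bad supports $g$. Indeed, for each of its Scheffé sets,
$$|S'(A)/n-g(A)|\le\eta+2\eta+2\alpha\eta\le5\alpha\eta.$$
Thus $g$ is plausible. ∎

### 7.1 Proof of Theorem 4.2

Part 1 was proved in Section 4.1. For parts 2 and 3, we reduce to the finite setting.

**A finite class.** Let $\mathcal C_0$ be a maximal $\alpha\eta$-separated subset of $\mathcal C$. Since $\mathcal C\subseteq B(\mu_0;L,\eta)$, it has at most $e^{DL}$ elements.

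**A finite domain.** Let $\rho$ be the average of $\mathcal C_0$. The finitely many densities $dh/d\rho$, $h\in\mathcal C_0$, are bounded. So there is a finite measurable partition into cells of positive $\rho$-measure on which each density varies by at most $\eta$, up to null sets.

Let $\kappa$ send a distribution on $\mathcal X$ to the distribution of its cell. For a distribution $c$ on cells, let $c^\uparrow$ draw a cell from $c$ and then a point from $\rho$ conditioned on that cell. The map $\kappa$ does not increase total variation or KL divergence, and lifting preserves both. Moreover,
$$d_{\rm TV}\big((\kappa h)^\uparrow,h\big)\le\eta\qquad\text{for }h\in\mathcal C_0.$$

Set $\mathcal G=\kappa\mathcal C_0$. Condition (F2) holds with center $\kappa\mu_0$. For (F1), take a $2\alpha s$-separated subset of $\mathcal G\cap B(\mu;r,s)$ and choose one preimage in $\mathcal C_0$ for each member. The preimages are $2\alpha s$-separated and lie in $B(\mu^\uparrow;r,2s)$. By Definition 4.1, there are at most $e^{Dr}$ of them.

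**The learners.** Given $p\in\mathcal C$, choose $h\in\mathcal C_0$ within $\alpha\eta$ of $p$, and put $g=\kappa h$. Replace each data point by its cell.

Under an oblivious adversary, the cells are independent samples from a distribution within $(\alpha+1)\eta$ of $g$, so Lemma 6.2 applies. Under an adaptive adversary, Lemma 7.1 applies with $q=\kappa p$. In both cases we output $c^\uparrow$. With probability at least $1-\delta$,
$$d_{\rm TV}(c^\uparrow,p)\le(8\alpha s_k+10\alpha\eta)+\eta+\alpha\eta\le9\alpha s_k\le(126\alpha)^{k+2}\eta,$$
where the last step uses $k\le2^k$.

Finally, the hypotheses at scale $\eta$ imply those at every scale $s\in[\eta,1/8]$, with no larger required sample size. For $s>1/8$, error $\alpha's$ is trivial. This gives the bounds on $n^{\rm obl}_{\alpha'}$ and $n^{\rm ad}_{\alpha'}$. ∎

**Remark 7.2** (Unknown budget). Lepski's method (Lepskii, 1991) removes the need to know the budget. Run the learners for the budgets $2^i\eta\le2$, each with failure probability $\delta/(2+\log_2(1/\eta))$. Surround the $i$-th output by a total variation ball of radius $\alpha'2^i\eta$. Find the smallest $i$ such that the balls with index at least $i$ have a common point, and output such a point.

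If the true budget is $s$, then with probability at least $1-\delta$ all balls with $2^i\eta\ge s$ contain $p$. The error is then at most $4\alpha'\max\{s,\eta\}$.

## A Proof of Theorem 4.4(1)

The construction combines the identifying atom of Ben-David et al. (2023) with repeated secret sharing (Shamir, 1979).

**The class.** Let $Q_1$ be the power of two in $[4N,8N)$, and let $Q_{j+1}=Q_j^{N+2}$. Let $\mathcal P_j$ be the set of polynomials of degree at most $N$ over $\mathbb F_{Q_j}$. Then $Q_{j+1}\ge4N|\mathcal P_j|$, so we can fix injections $\iota_j:\mathcal P_j\to\mathbb F_{Q_{j+1}}$.

Members of $\mathcal C$ are indexed by sequences $(f_1,\dots,f_k)$ with $f_j\in\mathcal P_j$ and $f_{j+1}(0)=\iota_j(f_j)$. Thus $f_j$ determines all earlier polynomials. A sample is generated as follows.

- With probability $m_j=2^{-j}$, for $1\le j\le k$, it is $(j,x,f_j(x))$ with $x$ uniform in $\mathbb F_{Q_j}\setminus\{0\}$.
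- With probability $m_{k+1}=2^{-k}$, it is $(k+1,f_k)$.

We call the first coordinate the *level*. The domain has at most $Q_k^{N+2}$ points, which gives the stated bound on $\log|\mathcal X|$.

**The dimension is small.** Let $P\subseteq\mathcal C\cap B(\mu;r,s)$ be $32s$-separated, with $M=|P|\ge2$. Then $s<1/32$. Let $j$ be the largest level with $m_j\ge8s$, so that $j\ge2$. We claim that there are disjoint sets $A_p$, $p\in P$, with $p(A_p)\ge m_j/2$ and $p'(A_p)=0$ for all other $p'\in P$.

If $j=k+1$, take the atoms at that level. Otherwise, the levels from $j$ onwards have total mass $2m_j<32s$. The members of $P$ therefore have distinct $f_{j-1}$. So $M\le|\mathcal P_{j-1}|$, and their polynomials $f_j$ are distinct. Two distinct polynomials agree on at most $N$ points. Hence at most a fraction $NM/(Q_j-1)\le1/2$ of the level-$j$ support of $p$ is shared with other members. Let $A_p$ be the rest. This proves the claim.

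Let $q_p$ witness that $p$ lies in the ball. Draw $p$ uniformly from $P$ and then $X\sim q_p$, so that $I(p;X)\le r$. The event $X\in A_p$ has probability
$$a\ge m_j/2-s\ge3m_j/8\ge3s.$$
If $p$ and $X$ were independent with the same marginals, its probability would be $b\le(a+s)/M\le4a/(3M)$. By data processing,
$$r\ge a\log\frac ab-a+b\ge a\Big(\log\frac{3M}4-1+\frac4{3M}\Big)\ge\frac a{10}\log M.$$
The last inequality holds at $M=2$, and the difference between its two sides increases for $M\ge2$. Since $a\ge\frac38\,2^{-k}$, we get $\log M\le27\cdot2^kr$.

**Learning is hard.** The adversary deletes level $k+1$ and renormalizes, at cost $\eta=2^{-k}$. Draw $f_1$ uniformly, and draw each $f_{j+1}$ uniformly subject to its constant coefficient. Suppose there are at most $N$ samples, and condition on their levels and evaluation points.

Given $f_1,\dots,f_{k-1}$, the values of $f_k$ at up to $N$ distinct nonzero points are independent and uniform. So level $k$ carries no information about $f_1,\dots,f_{k-1}$ and can be discarded. Repeat this argument for levels $k-1,\dots,2$. The posterior of $f_1$ is then uniform on the polynomials that match at most $N$ observed values. There are at least $Q_1\ge8$ of these.

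Members with different $f_1$ are at distance at least $\frac12(1-N/(Q_1-1))>1/4$. Any learner therefore achieves error at most $1/8=2^{k-3}\eta$ with probability at most $1/8$. ∎

## B Proof of Theorem 4.4(2)

**The class.** Put $\varepsilon=5\alpha\eta\le1/2$. For $u\in\{\pm1\}^d$ and $\sigma\in\{\pm1\}$, define $p_{u,\sigma}$ as follows. Draw a uniform block $j\in[d]$.

- With probability $\varepsilon$, output the *label* $(j,\mathrm{label},u_j)$.
- Otherwise output a *coin* $(j,\mathrm{coin},x)$, where $x\in\{\pm1\}$ has mean $\varepsilon\sigma u_j$.

Let $\Delta$ be the fraction of coordinates on which $u$ and $u'$ differ. Then
$$d_{\rm TV}(p_{u,\sigma},p_{u',\sigma})\le2\varepsilon\Delta,\qquad d_{\rm TV}(p_{u,+},p_{u',-})=\varepsilon\Delta+\varepsilon(1-\varepsilon)(1-\Delta)\ge\varepsilon/2.$$
The class has diameter at most $2\varepsilon$.

**Oblivious adversaries.** Let the budget be $s\ge\eta$. If $s>\varepsilon/480$, any member of the class has error at most $960s$. Otherwise, take $\lceil d/\eta\rceil$ samples. Let $\hat u_j$ be the first label seen in block $j$, or $+1$ if there is none.

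Let $a_j$ and $b_j$ be the probabilities of the correct and incorrect labels of block $j$ after corruption. We have $\sum_jb_j\le s$, and at most $2sd/\varepsilon$ blocks have $a_j<\varepsilon/(2d)$. In every other block,
$$\Pr[\hat u_j\ne u_j]\le\frac{b_j}{a_j}+(1-a_j)^{d/\eta}\le\frac{2db_j}\varepsilon+\frac{2\eta}\varepsilon.$$
So the expected fraction of errors is at most $6s/\varepsilon$. With probability at least $0.95$, the fraction is at most $120s/\varepsilon\le1/4$.

On that event, consider the statistic equal to $\hat u_jx$ on coins and to $0$ on labels. Under $p_{u,\sigma}$, its mean has sign $\sigma$ and magnitude at least $\varepsilon/4$. Corruption changes the mean by at most $2s\le\varepsilon/240$. Hence $O(1/\varepsilon^2)=O(d/\eta)$ further samples recover $\sigma$ with probability at least $0.95$. The output $p_{\hat u,\sigma}$ then has error at most $240s$.

**Adaptive adversaries.** Let $n\le d\eta^2/(100\varepsilon^4)$. Draw $\sigma$ and $v\in\{\pm1\}^d$ independently and uniformly, and set $u=\sigma v$. Let $Z$ record the block and type of each sample, together with the values of all coins. Then $Z$ is independent of $\sigma$.

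Given $Z$, the signs $v_j$ are independent. Let $\rho_j$ be their conditional means. Suppose block $j$ contains $n_j$ coins and $\ell_j$ labels. Conditionally on the blocks and types, $\mathbb E|\rho_j|$ is the total variation distance between $n_j$ coins of mean $\varepsilon$ and $n_j$ coins of mean $-\varepsilon$. The KL divergence per coin is at most $4\varepsilon^2$. By Pinsker's inequality, this distance is at most $\varepsilon\sqrt{2n_j}$.

Given $(Z,\sigma)$, the sign $u_j$ has mean $\sigma\rho_j$. Independently in each block, the adversary couples $u_j$ with a uniform sign $u'_j$, so that they disagree with probability $|\rho_j|/2$. It rewrites the labels of block $j$ as $u'_j$. The rewritten sample is a function of $(Z,u')$, and is therefore independent of $\sigma$.

The expected number of changed points is at most
$$\varepsilon\sum_j\mathbb E\big[\ell_j\sqrt{n_j}\big]\le\varepsilon\cdot d\cdot\frac{n\varepsilon}d\sqrt{\frac nd}\le\frac{\eta n}{10}.$$
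For the first inequality, condition on a given sample being a label in block $j$ and apply Jensen's inequality to $\sqrt{n_j}$.

If the changes would exceed its budget, the adversary does nothing. This happens with probability at most $0.1$. So no learner identifies $\sigma$ with probability above $0.6$. An estimate with error at most $\alpha\eta<\varepsilon/4$ would identify $\sigma$. Hence
$$n^{\rm ad}_\alpha(\mathcal C,\eta)>\frac{d\eta^2}{100\varepsilon^4}=\frac d{62500\,\alpha^4\eta^2}.\qquad∎$$
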